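# Polygonal Approximation of Singular Sets in Biobjective Global Search: an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Lovison's algorithm approximates the singular set Σ of a smooth map from an equilateral triangle to the plane by interpolating the Jacobian determinant on finer and finer meshes. Assuming that 0 is a regular value of the determinant and that Σ is transversal to the boundary, we give a short proof that the resulting polygonal curve is eventually homeomorphic to Σ. Apart from an interpolation estimate, the proof uses only monotonicity and compactness. The same construction handles arbitrary contact with the boundary, where the original statement can fail: its conclusion holds exactly when Σ has finitely many components and every isolated point of Σ is a mesh node. We also complete the proof of Lovison's dense sampling theorem.

**Keywords** Multiobjective optimization · global optimization · singular set · piecewise linear approximation

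**Mathematics Subject Classification (2000)** 90C26 · 90C29 · 58K05

## 1 Introduction

In [5] Lovison obtains two theorems on global search with several objectives. The first [5, Theorem 8] extends the dense sampling theorem of Stephens and Baritompa [9]. The second [5, Theorem 10] states that, for a *good* map of a triangle into the plane, the polygonal curve computed on a fine mesh is homeomorphic to the singular set Σ. The second theorem carries the technical weight of that paper and is our main subject. Its proof examines how Σ can meet the mesh, excludes small loops and sharp turns, and then builds a diffeomorphism for each triangle.

Results of this type are well known in computational geometry. Subdivision methods control the curve cell by cell [4, 7, 8], and discretizations of level sets require a study of repeated edge crossings [1]. The closest work is that of Boissonnat and Wintraecken [2], who prove isotopy in every dimension and codimension. They deform the function into its interpolant with the help of a cutoff, and follow the zero set by a gradient flow and a nonsmooth implicit function theorem.

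We replace the deformation by finitely many jumps. Each jump changes the function inside one box, chosen independently of the mesh, where the old and the new zero sets are graphs over the same interval. No analysis of edge crossings, flow, tubular neighborhood or implicit function theorem is needed. The ingredients have precedents: the cutoff appears in [2], the graph criterion is Snyder's parametrizability [8], moving points along lines to match level sets is used in [3], and working one chart at a time is classical [6]. Our contribution is their combination into a short proof, together with the exact boundary condition.

Theorem 5 treats the case where Σ avoids the boundary or crosses it transversally. Some boundary condition is unavoidable, because the statement in [5], read literally, is false (Example 6). Theorem 7 proves that statement in every case in which it is true, including whenever Σ is a finite disjoint union of arcs and loops.

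The proof of the dense sampling theorem in [5] is already a few lines long, and we do not claim to shorten it. One of its steps is incorrect, and we replace that step in Section 3.

## 2 Notations, definitions and basic results

### 2.1 Algorithms and Pareto optima

Let $W$ be a compact manifold with distance $d$, and let $f:W\to\mathbb R^m$ be continuous.

- A point $x$ *dominates* $x'$ if $f_i(x)\ge f_i(x')$ for all $i$ and $f(x)\ne f(x')$. The points of $W$ dominated by no other point form the Pareto set $\theta_{op}(f)$.
- A *deterministic sequential algorithm* produces samples $X_f=\{x_1,x_2,\dots\}$ using local information only. Thus $x_1$ is fixed, and two functions that agree on an open set containing $x_1,\dots,x_k$ lead to the same $x_{k+1}$.
- Its output $S_k$ is the non dominated part of $\{x_1,\dots,x_k\}$. It *sees* the Pareto optima if $\inf\{d(x,x'):x\in S_k,\ x'\in\theta_{op}(f)\}\to0$.
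- A non empty class $\mathscr F\subseteq C(W,\mathbb R^m)$ is *sufficiently rich* if any member can be given any value at any point, without leaving $\mathscr F$, by a change confined to any prescribed neighborhood of that point.

### 2.2 Singular sets and their interpolation

Here and in Section 4, $W\subset\mathbb R^2$ is a closed equilateral triangle with side $\ell_0$, and $f:W\to\mathbb R^2$ is smooth. Neighborhoods and frontiers are relative to $W$, and $Z(g)$ denotes the zero set of a function $g$ on $W$.

- Put $J:=\det Df$ and $\Sigma:=Z(J)$. The map $f$ is *good* if $DJ\ne0$ on $\Sigma$.
- Halving all edges $k$ times gives a mesh of equilateral triangles with side $\ell=2^{-k}\ell_0$. A *node* is a vertex of one of these meshes, and hence of all later ones.
- Let $\widehat J$ be affine on each triangle of the $k$th mesh and equal to $J$ at its vertices. The polygonal approximation of $\Sigma$ is $S'_k:=Z(\widehat J)$.

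This is the set that Algorithm 1 of [5] computes by inverse linear interpolation. That algorithm discards a triangle only if $|J|>L\ell$ at its vertices, where $L$ is a Lipschitz constant of $J$. On such a triangle $J$ and all later interpolants have a constant nonzero sign, so no part of $S'_k$ is lost.

**Lemma 1** *Let $M:=\max_W\|D^2J\|$. The error $e:=\widehat J-J$ is $2M\ell$–Lipschitz on $W$, and $|e|\le 2M\ell^2$.*

*Proof* Let $u,v$ be unit vectors along two edges of a mesh triangle $T$. Since $e$ vanishes at the vertices, Rolle's theorem gives a zero of $\partial_ue$ and a zero of $\partial_ve$ in $T$. Both derivatives are $M$–Lipschitz on $T$, so they are bounded by $M\ell$. Every unit vector has the form $\alpha u+\beta v$ with $|\alpha|+|\beta|\le2$, so $|De|\le2M\ell$ on $T$. Cutting a segment of $W$ at the mesh edges gives the Lipschitz bound. The second bound follows because every point is within $\ell$ of a zero of $e$. □

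A *box* is a set $B=I\times[c,d]\subseteq W$, where $I$ is a compact interval, in affine coordinates $(x,y)$ with unit vectors on the axes. Its *bottom* is $I\times\{c\}$ and its *top* is $I\times\{d\}$. The *shadow* of a function $g$ on $B$ is
$$A(g):=\{x\in I : g(x,c)\le0\}.$$

**Lemma 2** *Let $g$ be continuous on $B$, strictly increasing in $y$, and positive on the top. Then $(x,y)\mapsto x$ is a homeomorphism from $Z(g)\cap B$ onto $A(g)$.*

*Proof* The function $g(x,\cdot)$ has exactly one zero if $x\in A(g)$, and none otherwise. A continuous bijection between compact metric spaces is a homeomorphism. □

## 3 Seeing the Pareto set requires dense sampling

**Theorem 3** ([5, Theorem 8]) *Let $\mathscr F$ be sufficiently rich. A deterministic sequential algorithm sees the Pareto optima of every $g\in\mathscr F$ if and only if $X_f$ is dense in $W$ for every $f\in\mathscr F$.*

*Proof* Suppose $X_g$ is dense, and put $s:=g_1+\dots+g_m$. A maximizer of $s$ on any set is non dominated in that set. Hence a maximizer $z_k$ of $s$ among the first $k$ samples lies in $S_k$, and the set $K$ of maximizers on $W$ lies in $\theta_{op}(g)$. By density $s(z_k)\to\max s$, so $d(z_k,K)\to0$ by compactness.

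For the converse we follow [5, 9]. Suppose $X_f$ misses a ball $B(x_0,2\delta)$. Choose $g\in\mathscr F$ equal to $f$ outside $B(x_0,\delta)$, with $g_i(x_0)>\max f_i$ for all $i$. Then $\theta_{op}(g)\subseteq B(x_0,\delta)$. Since $f=g$ on a neighborhood of $X_f$, induction gives $X_g=X_f$. Every $S_k$ therefore stays at distance at least $\delta$ from $\theta_{op}(g)$. □

**Remark 4** In [5] the first implication is derived from the claim that dense sampling makes $S_k$ converge to $\theta_{op}$ in Hausdorff distance. This claim fails. On the circle, $g(t)=(\cos2t,\cos t)$ has $\theta_{op}=\{0\}$, and $\pi$ is dominated only by $0$. A dense sequence that contains $\pi$ and omits $0$ keeps $\pi$ in $S_k$ forever.

## 4 Topological convergence in two dimensions

### 4.1 The transversal case

We call $\Sigma$ *transversal to $\partial W$* if it contains no corner of $W$ and, at each point of $\Sigma\cap\partial W$, the derivative of $J$ along the side is nonzero. This includes the case $\Sigma\cap\partial W=\emptyset$.

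**Theorem 5** *Let $f$ be good and let $\Sigma$ be transversal to $\partial W$. For all large $k$ there is a homeomorphism $\Sigma\to S'_k$ that moves each point by at most $C\ell^2$, with $C$ independent of $k$.*

*Proof* **Step 1: boxes.** At $p\in\Sigma$ choose coordinates centered at $p$ with $\partial_yJ(p)>0$, taking the $y$–axis along the side if $p\in\partial W$. Choosing first $c<0<d$ small and then $I$ short, we obtain a box $B_p$ that is a neighborhood of $p$ and satisfies
$$\partial_yJ>0\ \text{ on }B_p,\qquad J>0\ \text{ on the top},\qquad J<0\ \text{ on the bottom}.$$

**Step 2: blending.** For each $p$ take a Lipschitz function $\rho_p:W\to[0,1]$ equal to $1$ near $p$ and to $0$ outside $B_p$. By compactness, finitely many of them, $\rho_1,\dots,\rho_N$, with boxes $B_1,\dots,B_N$, satisfy $\max_i\rho_i=1$ on an open set $U\supseteq\Sigma$. Fix $\mu>0$ with $\partial_yJ\ge2\mu$ on each of these boxes. None of these choices depends on $k$. Put
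$$g_0:=J,\qquad g_i:=J+\max(\rho_1,\dots,\rho_i)\,e\quad(1\le i\le N).$$
By Lemma 1, the supremum norms and the Lipschitz constants of $e$ and of each $g_i-J$ tend to $0$. Hence, for large $k$:

(a) on every box, every $g_i$ increases in $y$ at rate at least $\mu$ and is positive on the top;

(b) on every box, every $g_i$ is negative on the bottom;

(c) $|e|<|J|$ on the compact set $W\setminus U$.

The functions $g_N$ and $\widehat J$ agree on $U$, and by (c) neither vanishes elsewhere. Thus $Z(g_0)=\Sigma$ and $Z(g_N)=S'_k$.

**Step 3: sliding.** By (a), (b) and Lemma 2, the parts of $Z(g_{i-1})$ and $Z(g_i)$ in $B_i$ are graphs over the same interval $I$. Map the first homeomorphically onto the second by keeping $x$ fixed. Outside $B_i$ and on its frontier we have $g_{i-1}=g_i$. So the map fixes the zeros on the frontier, and it extends by the identity to a homeomorphism $Z(g_{i-1})\to Z(g_i)$. Since $|g_i-g_{i-1}|\le2M\ell^2$, (a) shows that points move by at most $2M\ell^2/\mu$. Composing these $N$ maps proves the theorem. □

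### 4.2 Arbitrary contact with the boundary

**Example 6** Let $W$ have corners $(0,0)$, $(1,0)$, $(\frac12,\frac{\sqrt3}2)$, and put
$$f(x,y):=\left(x,\ \tfrac12y^2+(x-\tfrac13)^2y\right),\qquad\text{so that}\quad J=y+(x-\tfrac13)^2 .$$
The map is good and $\Sigma=\{(\frac13,0)\}$. The nodes on the base have dyadic abscissae, so $J>0$ at every node. Hence $S'_k$ is empty for every $k$.

Apart from an infinite number of components, this is the only obstruction.

**Theorem 7** *Let $f$ be good. Then $S'_k$ is homeomorphic to $\Sigma$ for all large $k$ if and only if $\Sigma$ has finitely many connected components and each isolated point of $\Sigma$ is a node.*

*Proof* The set $S'_k$ is a finite union of convex sets, so we may assume that $\Sigma$ has finitely many components. Let $E$ be the set of its isolated points that are not nodes. We show that $S'_k$ is homeomorphic to $\Sigma\setminus E$ for large $k$. This proves both implications, since $\Sigma\setminus E$ has fewer components than $\Sigma$ when $E\neq\emptyset$.

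**Boxes.** Step 1 applies unless $p$ is a corner, or the derivative of $J$ along the side vanishes at $p$. At such a point put the $x$–axis along a side and the $y$–axis pointing into $W$, along the other side if $p$ is a corner. Since $DJ(p)\neq0$, we can arrange $\partial_yJ(p)\ne0$. Changing the sign of all functions while working in this box, we assume $\partial_yJ(p)>0$. Take a small box $B_p=I\times[0,d]$ with $\partial_yJ>0$ on it and $J>0$ on the top. Here $I=[-r,r]$, or $I=[0,r]$ at a corner.

A component of $A(J)$ containing no endpoint of $I$ lies between two vertical segments free of zeros. By Lemma 2 it therefore lifts to a component of $\Sigma$. So $A(J)$ has finitely many components. After decreasing $r$ and possibly reversing $x$, one of the following holds for $x\in 2I$:

1. $J(x,0)\le0$ only at $x=0$;
2. $I=[-r,r]$, and $J(x,0)\le0$ exactly when $x\ge0$;
3. $J(x,0)\le0$ throughout.

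By Lemma 2, the points of type 1 are exactly the isolated points of $\Sigma$, and those of type 2 are ends of arcs. The same lemma gives every point of $\Sigma$ a punctured neighborhood in $\Sigma$ made of at most two open arcs. So the points of types 1 and 2 cannot accumulate, and they are finite in number. Shrink their boxes to be pairwise disjoint.

Now carry out Step 2, listing first all boxes of type 1 and then all boxes of type 2. Only (b) is lost, and only on the new boxes. It remains to compare the shadows of $g_{i-1}$ and $g_i$ on a new box $B_i$, for large $k$. On its bottom, $\widehat J$ interpolates $J(\cdot,0)$ linearly between nodes lying in $2I$.

**Type 3.** Both $J$ and $\widehat J$ are nonpositive on the bottom, and each $g_j$ is a pointwise convex combination of them. Both shadows equal $I$, and Step 3 applies.

**Types 1 and 2.** By disjointness, $g_{i-1}=J$ and $g_i=(1-\rho_i)J+\rho_i\widehat J$ on $B_i$. In type 1, $A(\widehat J)$ is $\{0\}$ if $p$ is a node and is empty otherwise. In type 2, $A(\widehat J)=[t,r]$ for some $|t|\le\ell$. In both cases $A(J)$ and $A(\widehat J)$ can differ only where $|x|\le\ell$, and there $\rho_i(x,0)=1$. Hence $A(g_i)=A(\widehat J)$.

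Consequently the boxes of type 1 delete the points of $E$ and change nothing else. In a box of type 2, use Lemma 2 to lift the increasing affine bijection $[0,r]\to[t,r]$ to the zero sets. A zero on the frontier lies over $r$ and is therefore fixed, so this map extends by the identity as in Step 3. Composing the maps gives a homeomorphism $\Sigma\setminus E\to Z(g_N)=S'_k$. □

## 5 Conclusions

For a good map whose singular set is transversal to the boundary, the topological correctness of the polygonal approximation and its quadratic accuracy both follow from finitely many slides along parallel segments. Comparing shadows extends the topological conclusion to every boundary configuration in which it can hold.

In Theorem 5 the mesh enters only through Lemma 1. The argument therefore applies to any approximation of $J$ whose error tends to zero both uniformly and in Lipschitz constant, with displacement bounded by a constant times the uniform error. It does not give an explicit threshold for the mesh size, for which the quantitative methods of [2, 4, 7] remain the appropriate tools.
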